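# Randomized Algorithms for the On-Line Quota Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the On-Line Quota Traveling Salesman Problem, weighted requests are released over time, and a server must collect a given total weight and return to the origin as early as possible. Ausiello, Demange, Laura and Paschos proved that the best deterministic competitive ratio is 2, both in general metric spaces and on the line. We study randomized algorithms against an oblivious adversary, with an arbitrary quota and no restriction on running time. For general metric spaces we show that the best ratio is exactly 2: no randomized algorithm does better on a star with infinitely many rays, even with unit weights. On the line, a single random bit gives ratio 15/8, and no ratio below 5/3 is possible. We also obtain a ratio below 2 on every tree formed by $k$ paths from the origin, by a margin exponentially small in $k$.

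## 1 Introduction

Consider a salesman who may end his working day once his sales reach a prescribed *quota*. He chooses which customers to visit, and he wants to be home as soon as possible. When all customers are known in advance, this is the Quota Traveling Salesman Problem [4]. In its on-line version, OL-QTSP, customers call while the day is under way. A salesman who leaves early may then be far from home when a better opportunity appears.

The on-line problem was introduced by Ausiello, Demange, Laura and Paschos [2]. Their algorithm Wait and Go (WaG) stays at the origin until the optimal off-line completion time and then follows an optimal tour. They proved that WaG is 2-competitive in every metric space, and that no deterministic algorithm is better, even on the line. For the halfline they obtained the tight ratio 3/2. Yu, Liu and Bao [12] later gave optimal deterministic algorithms for variants with asymmetric distances or without the final return. Ausiello, Bonifaci and Laura [1] gave a 7/3-competitive algorithm for the extension with penalties.

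Randomization is known to help in the related On-Line TSP, where all requests must be served before returning [3]. On the line, the optimal deterministic ratio for that problem is about 1.64 [5], while Chen, Demaine, Liao and Wei [6] obtain 3/2 with randomization. For OL-QTSP we know of no randomized bounds other than the upper bound 2 of WaG and an immediate lower bound of 3/2. (For the latter, release a single request at time 1, at $+1$ or $-1$ with equal probability.)

In this paper we close this gap for general metric spaces, and we improve on WaG on the line and on trees with finitely many leaves.

| Metric space | Deterministic ratio [2] | Randomized lower bound | Randomized upper bound |
|---|---|---|---|
| general | 2 | **2** | 2 [2] |
| line | 2 | **5/3** | **15/8** |
| star with $k\ge2$ rays | 2 | $\mathbf{2-(\ln 8)/k}$ | $\mathbf{2-2^{-O(k)}}$ |

Several ingredients come from earlier work. The lower bounds use Yao's averaging principle [11]. Geometric distances, scale-invariant input distributions and randomly shifted geometric phases are standard in search problems and on-line bidding [7, 8, 9]. Computing a heaviest tour in each phase is a technique used for the on-line repairman problem [10]. Both our algorithms start their final tour at the same moment as WaG, and the slow outward motion on the line is inspired by the halfline algorithm of [2].

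After stating the problem, we prove the general lower bound in Section 2. Section 3 deals with the line and Section 4 with trees. Section 5 lists the questions that remain open.

### 1.1 Statement of the problem

We use the model of [2]. An input $\sigma$ consists of a quota $Q>0$, known from the start, and finitely many requests $r_i=(t_i,p_i,w_i)$ of total weight at least $Q$. Request $r_i$ has weight $w_i>0$ and is revealed at time $t_i$ at the point $p_i$ of a metric space $M$. Several requests may be released together.

The server starts at the origin $O$ at time 0 and moves at speed at most 1. It serves a request by visiting its position at or after its release time. It finishes when it is at $O$ and has served weight at least $Q$. A set of requests of weight at least $Q$ is called a *quota set*.

We write $p^{OL}(t)$ for the position of the on-line server, $Z^{OL}(\sigma)$ for its completion time, and $Z^*(\sigma)$ for the optimal off-line completion time. A randomized algorithm is $\rho$-competitive if $\mathbb E[Z^{OL}(\sigma)]\le\rho Z^*(\sigma)$ for every input fixed independently of its random choices. Running time is not restricted.

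An on-line algorithm can recognize the time $Z^*$ when it arrives. It is the first time $t$ at which the off-line optimum for the requests released so far is at most $t$.

A *star* is a union of halflines, called *rays*, glued at $O$.

## 2 General metric spaces

### 2.1 The price of an early start

To beat WaG, a server must leave the origin before it knows $Z^*$. Suppose it has moved a distance $y$ along a ray, towards a heavy request at distance $\ell/2$, and learns at time $t$ that $Z^*=t$. It can turn back and start the optimal tour, losing $y$ compared with WaG. If the heavy request is good enough, it can also complete its round trip, which may be a gain. In our construction this second option is available only for $t\le\ell$.

The next lemma shows that, for a suitable distribution of $t$, the gains never outweigh the losses. In it, $z(t)$ measures the progress along the round trip.

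**Lemma 1.** *Let $\ell>0$, and let $y:[0,\infty)\to[0,\infty)$ be 1-Lipschitz with $y(0)=0$. Put $z(t)=y(t)$ until $y$ first reaches $\ell/2$, and $z(t)=\ell-y(t)$ from then on. Define*

$$
g(t)=\begin{cases}\max\{-y(t),\ z(t)+t-\ell\}&\text{if }t<\ell,\\ -y(t)&\text{if }t\ge\ell.\end{cases}
$$

*Then $\displaystyle\int_{\ell/4}^{2\ell}\frac{g(t)}{t^2}\,dt\le0$.*

*Proof.* The integral is invariant under scaling, so let $\ell=1$. Since $z$ is 1-Lipschitz, $H(t)=z(t)+t-1$ is nondecreasing and 2-Lipschitz.

The continuous function $H+y$ equals $-1$ at time 0 and is nonnegative at time 1. Let $c$ be its last zero in $[0,1]$. Once $y$ has reached $1/2$ we have $H(t)+y(t)=t>0$. Hence $z(c)=y(c)=(1-c)/2$. Put $s=c-y(c)\in[0,1]$, so that

$$
c=\frac{1+2s}{3},\qquad H(c)=-(c-s).
$$

For $t\le c$, both $-y(t)$ and $H(t)$ are at most $-\max\{t-s,0\}$. The first bound follows from the Lipschitz condition and the second from monotonicity. So $g$ obeys the same bound. For $c\le t\le1$ we have

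$$
H(t)\le H(c)+2(t-c)=2t-1-s,
$$

and $g=H$ on $[c,1)$. Integrating these bounds gives, for every $\tau\in[c,1]$,

$$
\int_{1/4}^{\tau}\frac{g(t)}{t^2}\,dt\le\Lambda(s)-3\ln c+2\ln\tau+\frac{1+s}{\tau}-2,\tag{1}
$$

where $\Lambda(s)=\ln s$ for $s\ge1/4$ and $\Lambda(s)=4s-1-\ln4$ for $s\le1/4$. Also, whenever $0\le h\le y(1)$,

$$
\int_1^2\frac{g(t)}{t^2}\,dt\le-\int_1^{1+h}\frac{1+h-t}{t^2}\,dt=\ln(1+h)-h.\tag{2}
$$

Let $I$ be the integral in the statement. We distinguish three cases.

*Case 1: $s\le1/4$.* By (1) with $\tau=1$ and (2) with $h=0$,

$$
I\le5s-2-\ln4-3\ln\frac{1+2s}{3}.
$$

The right side is convex in $s$. Its values at $s=0$ and $s=1/4$ are $\ln(27/4)-2$ and $\ln2-3/4$, and both are negative.

*Case 2: $s>1/4$, and $y$ reaches $1/2$ by time 1.* Then $y(1)=1-H(1)\ge s$. Taking $\tau=1$ and $h=s$ gives

$$
I\le\ln\frac{s(1+s)}{c^3}-1.
$$

With $w=1+2s$, the fraction equals $27(w^2-1)/(4w^3)$. Its maximum, at $w=\sqrt3$, is $3\sqrt3/2<e$. Thus $I<0$.

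*Case 3: $s>1/4$, and $y$ does not reach $1/2$ by time 1.* Let $h=y(1)=H(1)\le1-s$ and $\tau=(1+s+h)/2\in[c,1]$. On $[\tau,1)$ we have $g=H\le h$, so this interval contributes at most $h/\tau-h$. Adding (1) and (2),

$$
I\le\ln\frac{s\tau^2}{c^3}+\ln(1+h)-2h.
$$

The three numbers $\frac{s(1+2h)}{1+h}$, $\frac{\tau}{1+h}$, $\frac{\tau}{1+h}$ have arithmetic mean $c$, so their product is at most $c^3$. Therefore

$$
I\le4\ln(1+h)-\ln(1+2h)-2h.
$$

The right side vanishes at $h=0$ and has derivative $-4h^2/((1+h)(1+2h))\le0$. Hence $I\le0$. □

### 2.2 Lower bound for randomized algorithms

Our inputs depend on integers $k,n\ge1$ and a real number $\beta>1$. Number $k$ rays of the star $0,\dots,k-1$, and put $Q=2^{n+1}$ and $\ell_i=\beta^i$.

- At time 0, for $i=1,\dots,n$, a request $r_i$ of weight $2^i$ is released on ray $i\bmod k$, at distance $\ell_i/2$ from $O$.
- At a time $T\in(1,\beta^n]$, a request of weight $Q-2^m$ is released at $O$, where $m$ is the least index with $\ell_m\ge T$.

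Call this input $\sigma_T$. The initial requests weigh less than $Q$ in total, and $r_1,\dots,r_{m-1}$ weigh less than $2^m$. Every solution therefore serves the request at $O$ and some $r_j$ with $j\ge m$. A round trip to $r_m$ suffices, so

$$
Z^*(\sigma_T)=\ell_m.\tag{3}
$$

We may replace each request of weight $w$ by $w$ unit requests. Then (3) still holds, and every solution must still end no earlier than $T$ and visit the position of some $r_j$ with $j\ge m$. These are the only properties we use.

**Theorem 1.** *On a star with at least $k$ rays, every randomized algorithm that is $\rho$-competitive for all quotas has $\rho\ge2-(\ln8)/k$. This holds even if all weights are 1 and all requests released after time 0 appear together at the origin.*

*Proof.* Take $\beta=8^{1/k}$ and fix the random choices of the algorithm. Let $p^{OL}$ be its trajectory on $\sigma_{\beta^n}$, extended by staying at $O$ after it finishes. On each input $\sigma_T$ the server follows this trajectory up to time $T$.

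Let $y_i(t)$ be the distance of $p^{OL}(t)$ from $O$ if the server is on the ray of $r_i$, and 0 otherwise. Define $z_i$ and $g_i$ from $y_i$ and $\ell_i$ as in Lemma 1. Put

$$
I_i=[\ell_i/4,\,2\ell_i),\qquad \Gamma(T)=\sum_{i:\ T\in I_i}g_i(T).
$$

Since $\ell_{i+k}=8\ell_i$, intervals belonging to the same ray are disjoint. We claim that, for $T\notin\{\ell_1,\dots,\ell_n\}$,

$$
Z^{OL}(\sigma_T)\ge2T-\Gamma(T).\tag{4}
$$

Let $y\le T$ be the distance of the server from $O$ at time $T$. The terms of $\Gamma(T)$ with $y_i(T)=0$ are nonnegative. There is at most one other term, and it is at least $-y$. In particular, $\Gamma(T)\ge-y$.

The server cannot finish before $T$, and at some time it visits a request $r_j$ with $\ell_j>T$. We bound the time it needs after $T$.

- Suppose $y_j(T)=0$. Then $r_j$ has not yet been visited, because a round trip takes $\ell_j>T$. The remaining time is at least $y+\ell_j\ge T-\Gamma(T)$.
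- Suppose $y_j(T)>0$ and $\ell_j>4T$. The remaining time is at least $\ell_j-z_j(T)\ge3T\ge T+y\ge T-\Gamma(T)$.
- Suppose $y_j(T)>0$ and $\ell_j\le4T$. Then $T\in I_j$ and $\Gamma(T)\ge g_j(T)$. The remaining time is at least $\ell_j-z_j(T)\ge T-g_j(T)\ge T-\Gamma(T)$.

This proves (4).

Now integrate $\Gamma(T)/T^2$ over $[1,\beta^n]$. By Lemma 1, each interval $I_i$ contained in this range contributes at most 0. At most $2k$ intervals are not contained in it. Since $z_i(t)\le t$, each of these contributes at most

$$
\int_{\ell_i/2}^{\ell_i}\frac{2t-\ell_i}{t^2}\,dt=2\ln2-1<\frac12.
$$

Thus, for every outcome of the random choices,

$$
\int_1^{\beta^n}\frac{Z^{OL}(\sigma_T)}{T^2}\,dT\ge2n\ln\beta-k.
$$

By (3), the corresponding integral of $Z^*(\sigma_T)/T^2$ equals $n(\beta-1)$. Taking expectations, we get $\rho\,n(\beta-1)\ge2n\ln\beta-k$. Let $n\to\infty$. Since $x/(e^x-1)\ge1-x/2$ for $x>0$,

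$$
\rho\ge\frac{2\ln\beta}{\beta-1}\ge2-\ln\beta=2-\frac{\ln8}{k}.\qquad\square
$$

On a star with infinitely many rays, Theorem 1 applies for every $k$. As WaG is 2-competitive in every metric space [2, Theorem 2], we obtain our main result.

**Corollary 1.** *The optimal randomized competitive ratio of OL-QTSP in general metric spaces, with arbitrary quota, is exactly 2. This is already the case for unit weights on the star with countably infinitely many rays.*

## 3 OL-QTSP on the line

The deterministic lower bound of [2] is proved on the line. In this section we show that randomization breaks that bound, but cannot reach the ratio 3/2 available on the halfline.

### 3.1 Lower bound

**Theorem 2.** *On the line, every randomized algorithm that is $\rho$-competitive for all quotas has $\rho\ge5/3$, even if all weights are 1.*

*Proof.* Use the inputs of Section 2.2 with $k=2$ and $\beta=2$, placing $r_i$ at $(-1)^i2^{i-1}$. Consider only $T=2^i$ for $i=1,\dots,n$. Fix the random choices, and let $p^{OL}$ be the common trajectory as before. Define $x_i\in[-1,1]$ for $0\le i\le n$, and $G_i$ for $1\le i\le n$, by

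$$
x_i=(-1)^i\,p^{OL}(2^i)/2^i,\qquad Z^{OL}(\sigma_{2^i})=(2-G_i)\,2^i.
$$

We use the potential $\psi:[-1,1]\to[0,3]$ given by $\psi(x)=|1-3x|$ for $x\ge0$ and $\psi(x)=\max\{1,-3x\}$ for $x\le0$. We claim that

$$
3G_i+\psi(x_i)\le1+\psi(x_{i-1}).\tag{5}
$$

Write $x=x_i$ and $x'=x_{i-1}$. Rescale and reflect so that $T=1$ and $r_i$ is at $1/2$. The server is at $-x'/2$ at time $1/2$ and at $x$ at time 1, so $|2x+x'|\le1$. To reach some $r_j$ with $j\ge i$, it must visit $1/2$ or $-1$.

*Case 1: the point $1/2$ is visited by time 1.* This cannot happen before time $1/2$, so $(1+x')/2+|1/2-x|\le1/2$. Hence $x\ge0$ and $x'\le-|1-2x|$. The server must still return, so $G_i\le1-x$. The left side of (5) is at most

$$
\max\{2,\,4-6x\}\le1+\max\{1,-3x'\}=1+\psi(x').
$$

*Case 2: the point $1/2$ is not visited by time 1.* Then $x<1/2$, and the remaining time is at least $\min\{1-x,\,2+x\}$. So $G_i\le\max\{x,-1-x\}$.

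- If $0\le x<1/2$, the left side of (5) is at most $\max\{1,6x-1\}$. For $x'\le0$ we have $6x-1<2\le1+\psi(x')$. For $x'\ge0$ we have $6x-1\le2-3x'\le1+\psi(x')$.
- If $-1/2\le x<0$, it is at most $3x+\max\{1,-3x\}\le1$.
- If $x<-1/2$, it is at most $-3-6x\le3x'\le1+\psi(x')$.

This proves (5). Summing gives $\sum_iG_i\le n/3+1$. For every outcome, the average of $Z^{OL}/Z^*$ over the $n$ inputs is therefore at least $5/3-1/n$. Take expectations and let $n\to\infty$. □

### 3.2 A 15/8-competitive algorithm

At time $t$ the algorithm maintains a window of length $3t/4$ containing the origin, and the server follows one of its ends, chosen at random. The dangerous situation is that the optimal tour extends beyond one end while a server at the other end has no good substitute for that tour. We position the window so that this never happens.

For $a\ge0$, let $L_s(a,b]$ be the total weight of the requests to the left of $O$ that are released by time $s$ and have distance from $O$ in $(a,b]$. Define $L^Z(a,b]$ in the same way, but counting the requests with $t_i+|p_i|\le Z$. Only such requests can be used by a solution ending at time $Z$. Define $R_s$ and $R^Z$ likewise on the right. Empty intervals have weight 0.

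If $m\ge Z-s\ge0$, every request counted by $L^Z(m,b]$ is released before time $s$. This quantity is then known at time $s$, and

$$
L^Z(m,b]\le L_s(m,b].\tag{6}
$$

The same holds on the right.

A *left alarm at time $s$* is a triple $(Z,b,\mu)$, with $Z\ge s$ and $b,\mu\ge0$, such that

$$
R_s(b,\ 3Z/4-m]<L^Z(m,\ Z/2-b]\qquad\text{for all } m \text{ with } Z-s\le m<\mu.\tag{7}
$$

Its *level* is $\mu-(Z-s)$. Informally, an optimal tour might end at time $Z$ and reach $b$ on the right. Condition (7) says that its requests beyond $-m$ might not be replaceable by known requests on the right. The level is how far left the window must extend now in order to reach $-\mu$ by time $Z$.

Right alarms are defined by exchanging $L$ and $R$. Let $U(s)$ and $V(s)$ be the suprema of the levels of the left and right alarms at time $s$. Both depend only on the requests released by time $s$.

**Lemma 2.** *The functions $U$ and $V$ are nonnegative, $U(s)-s$ and $V(s)-s$ are nonincreasing, and $U(s)+V(s)\le3s/4$.*

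*Proof.* The triple $(s,0,0)$ is an alarm of level 0. An alarm at time $s$ is also an alarm at any time $s'<s$, since the range of $m$ shrinks and the left side of (7) does not increase. Its level drops by $s-s'$. This proves the first two statements.

Consider an alarm of positive level and put $h=Z-s$. The right side of (7) is positive for $m$ arbitrarily close to $\mu$. Hence $\mu\le Z/2-b$, and the level satisfies

$$
\mu-h\le(s-h)/2-b\le s/2.\tag{8}
$$

Suppose that a left alarm $(Z,b,\mu)$ and a right alarm $(Z',b',\mu')$ at time $s$ have levels summing to more than $3s/4$. Put $h=Z-s$ and $h'=Z'-s$. By (8), both levels exceed $s/4$, and

$$
(h+h')/2+b+b'<s/4.\tag{9}
$$

Let $m=\max\{h,b'\}$ and $m'=\max\{h',b\}$. Since $\mu>h+s/4$ and $b'<s/4$, we have $h\le m<\mu$. Similarly $h'\le m'<\mu'$. By (9),

$$
Z/2-b+m'\le(s+h)/2+h'\le3(s+h')/4=3Z'/4.
$$

Thus $(m,\,Z/2-b]\subseteq(b',\,3Z'/4-m']$, and (7) and (6) give

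$$
R_s(b,\ 3Z/4-m]<L^Z(m,\ Z/2-b]\le L_s(b',\ 3Z'/4-m'].
$$

Exchanging the roles of the two alarms gives the opposite strict inequality between the outer terms, a contradiction. □

**Algorithm 1 (Follow the Window (FtW))** *Define*

$$
u(t)=\sup_{0\le s\le t}\Big(U(s)-\frac{t-s}{4}\Big),\qquad v(t)=\frac{3t}{4}-u(t).
$$

*At time 0 toss a fair coin. Until time $Z^*$, keep the server at $-u(t)$ on heads and at $v(t)$ on tails. At time $Z^*$, take a shortest route that completes the quota with released requests and ends at $O$.*

**Lemma 3.** *The functions $u$ and $v$ are 1-Lipschitz and vanish at time 0. Moreover, $u\ge U$ and $v\ge V$.*

*Proof.* Lemma 2 gives $U(0)=0$, so $u(0)=v(0)=0$. Taking $s=t$ shows $u\ge U$.

Let $t<t'$. By definition, $u(t')\ge u(t)-(t'-t)/4$. In the supremum defining $u(t')$, the terms with $s\le t$ are at most $u(t)$. The other terms are at most $U(s)\le U(t)+s-t\le u(t)+t'-t$. So the increment of $u$ lies between $-(t'-t)/4$ and $t'-t$, and then so does the increment of $v$.

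Finally, for $s\le t$, Lemma 2 gives

$$
U(s)-\frac{t-s}{4}\le\frac{3s}{4}-V(s)-\frac{t-s}{4}\le\frac{3t}{4}-V(t).
$$

Taking the supremum yields $v(t)\ge V(t)$. □

**Theorem 3.** *FtW is $15/8$-competitive for OL-QTSP on the line, for arbitrary weights and quota.*

*Proof.* By Lemma 3, both trajectories are feasible. Write $Z=Z^*$, $u=u(Z)$ and $v=v(Z)$. We show that the times needed to finish from $-u$ and from $v$ sum to at most $7Z/4$. This gives $\mathbb E[Z^{OL}]\le Z+7Z/8$.

The optimal tour lies in an interval $[-a,b]$ with $a,b\ge0$ and $a+b=Z/2$. Sweeping this interval and returning to $O$ takes $|u-a|+a+2b$ from $-u$, and $|v-b|+b+2a$ from $v$. If $a\le u$ and $b\le v$, these times sum to $u+v+2(a+b)=7Z/4$.

Otherwise assume $a>u$. The case $b>v$ is symmetric, using $v\ge V(Z)$ in place of $u\ge U(Z)$. The time from $-u$ is at most $Z-u$.

Take any $\mu\in(u,a]$. Since $\mu>U(Z)$, the triple $(Z,b,\mu)$ is not a left alarm at time $Z$. So there is an $m\in[0,\mu)$ with

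$$
R_Z(b,\ 3Z/4-m]\ge L^Z(m,a].
$$

Note that $3Z/4-m>b$. In the optimal solution, replace the requests to the left of $-m$ by the released requests in $(b,\,3Z/4-m]$. The weight does not decrease, so $[-m,\,3Z/4-m]$ contains a released quota set. From $v=3Z/4-u$, this interval can be swept, ending at $O$, in time

$$
|m-u|+3Z/4+m\le3Z/4+2\mu-u.
$$

Letting $\mu$ decrease to $u$, the time needed from $v$ is at most $3Z/4+u$. The two times again sum to at most $7Z/4$. □

## 4 OL-QTSP on trees

We now show that the infinitely many rays of Corollary 1 are necessary. Let $M$ be a tree with continuous edges that is the union of $k$ paths $\pi_1,\dots,\pi_k$ starting at $O$. The paths may overlap and may be unbounded. This covers the star with $k$ rays and every finite tree with $k$ leaves.

For a set $S$ of requests, let $\lambda(S)$ be twice the length of the subtree spanned by $O$ and $S$. This is the length of a shortest tour from $O$ through $S$, and $\lambda(S\cup S')\le\lambda(S)+\lambda(S')$. A server at distance $y$ from $O$ can visit $S$ and return in time $\lambda(S)+y$. If the server lies in the subtree, time $\lambda(S)-y$ suffices, because the path to $O$ is traversed only once.

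The algorithm makes short excursions whose scale is chosen at random. An excursion in a promising direction pays off unless the best tour in that direction exceeds $Z^*$ by an amount comparable to the excursion. Each of the $k$ paths can cause this at only one scale. Put

$$
\delta_i=\frac{20^{-i}}{k}\quad(i=1,\dots,6k+1),\qquad W=\sum_i\frac1{\delta_i}.
$$

**Algorithm 2 (Probe and Go (PaG))** *Choose $\delta=\delta_i$ with probability $1/(W\delta_i)$, and independently choose $\theta$ uniformly in $[0,1)$. Phases begin at the times $(1+\delta)^{n+\theta}$, $n\in\mathbb Z$.*

*At the beginning $s$ of a phase, find a heaviest set $S$ of released requests, served or not, with $\lambda(S)\le(1+\delta)s$. If $S$ contains a request at distance at least $\delta s/2$ from $O$, move at full speed towards a farthest request of $S$ for time $\delta s/2$, and then back. Otherwise stay at $O$. Break ties by a fixed rule.*

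*At time $Z^*$, abandon the current phase and take a shortest route that completes the quota with released requests and ends at $O$.*

The input is finite, so in all sufficiently early phases $S$ has no request outside $O$ and the server does not move. The trajectory is therefore well defined.

**Theorem 4.** *On a tree formed by $k$ paths from the origin, PaG is $(2-\varepsilon_k)$-competitive for arbitrary weights and quota, where $\varepsilon_k=20^{-(6k+2)}/k$.*

*Proof.* Let $Z=Z^*$, which we may assume positive, and let $F$ be the length of the final route. We must show $\mathbb E[F]\le(1-\varepsilon_k)Z$. Throughout, quota sets consist of requests released by time $Z$.

Let $[s,s')$ be the phase containing $Z$, and let $y$ be the distance of the server from $O$ at time $Z$. Then $y\le\delta Z/2\le Z/(40k)$. If some quota set has $\lambda\le3Z/4$, then $F\le3Z/4+Z/40$ and we are done. So assume that every quota set has $\lambda>3Z/4$.

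For each $j$, let $e_j$ be the minimum of $\lambda(S')/Z-1$ over the quota sets $S'$ that contain a request on $\pi_j$ at distance at least $Z/(4k)$ from $O$. If there is no such set, put $e_j=\infty$. These numbers depend only on the input.

Let $S$ be the set chosen at time $s$. Split the requests served by an optimal solution into the set $A$ of those released by time $s$ and the set $B$ of the others. Since $\lambda(A)\le Z<s'$, the set $S$ weighs at least as much as $A$. It is disjoint from $B$, so $S\cup B$ is a quota set.

The optimal server visits $B$ and reaches $O$ during $(s,Z]$, so $\lambda(B)\le2(Z-s)\le2\delta Z$. It follows that

$$
\lambda(S\cup B)\le s'+2(Z-s)\le(1+2\delta)Z,\qquad \lambda(S)\ge3Z/4-2\delta Z\ge Z/2.
$$

As the tree is covered by $k$ paths, the chosen farthest request of $S$ is at distance at least $Z/(4k)$. Let $\pi_j$ contain it. Then $e_j\le2\delta$, and the server makes its excursion along $\pi_j$, with $y=\min\{Z-s,\,s'-Z\}$. Since $y\le Z/(4k)$, the server lies in the subtree of a set attaining $e_j$. It may also simply return to $O$ and follow the optimal tour. Hence

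$$
F\le\min\{(1+e_j)Z-y,\ Z+y\}.\tag{10}
$$

Given $\delta$, we have $Z=s(1+\delta)^\varphi$ with $\varphi$ uniform in $[0,1)$. Concavity of $1-(1+\delta)^{-\varphi}$ and the inequality $\ln(1+\delta)\ge\delta/(1+\delta)$ give, respectively,

$$
Z-s\ge\varphi\,\frac{\delta Z}{1+\delta},\qquad s'-Z\ge(1-\varphi)\frac{\delta Z}{1+\delta}.
$$

Therefore $\mathbb E[y\mid\delta]\ge\delta Z/(4(1+\delta))\ge\delta Z/5$.

Call an index $i$ *bad* if one of $e_1,\dots,e_k$ lies in $(\delta_i/10,\,2\delta_i]$. These intervals are disjoint, so at most $k$ indices are bad. For a bad index, (10) gives $F\le Z+\delta_iZ/2$. For any other index, $e_j\le2\delta_i$ forces $e_j\le\delta_i/10$, and (10) gives

$$
\mathbb E[F\mid\delta=\delta_i]\le Z+\delta_iZ/10-\delta_iZ/5=Z-\delta_iZ/10.
$$

Averaging with the probabilities $1/(W\delta_i)$,

$$
\mathbb E[F]\le Z-\frac ZW\Big(\frac{5k+1}{10}-\frac k2\Big)=Z-\frac{Z}{10W}.
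$$

Since $W\le2k\cdot20^{6k+1}$, the theorem follows. □

## 5 Conclusions

We have determined the randomized competitive ratio of OL-QTSP in general metric spaces. It equals 2, so Wait and Go is optimal even among randomized algorithms. The deterministic lower bound needs only two rays, whereas the randomized one needs infinitely many: on the star with $k$ rays the optimal ratio is below 2 for every $k$ and tends to 2 as $k$ grows.

Three questions remain open. On the line, the optimal ratio lies between $5/3$ and $15/8$. On the star with $k$ rays, its distance from 2 lies between $2^{-O(k)}$ and $O(1/k)$. Finally, our lower bounds use quotas that grow without bound, and the best randomized ratio for a fixed quota with unit weights is still to be determined.
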